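\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Shr}{\operatorname{Shr}}
\newcommand{\flag}{\operatorname{flag}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tw}{\widetilde{w}}

\begin{document}

\title{Optimal Acceleration of ISTA on the LASSO Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much ISTA can be accelerated relative to its actual performance on a LASSO
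problem. Suppose that ISTA reaches accuracy $\eps$ in $k$ steps while passing through $r$ regimes,
where a regime is a run of steps with a fixed sign pattern and near-ties are counted separately.
For $\eps$ between exponentially and polynomially small in $k$, we show that
$\Theta(\min\{k,\sqrt{kr\log(1/\eps)}\})$ matrix-vector products are sufficient and, in the worst
case, necessary to solve the problem. The lower bound holds for all randomized methods, even if
they are told the optimal support. In particular, there are LASSO problems on which ISTA converges
at an arbitrarily slow linear rate and is still optimal up to an absolute constant.
\end{abstract}

\section{Introduction}
The LASSO problem \cite{T96} is
\begin{equation}\label{LASSO}
\min_x\; F(x)=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1 ,
\end{equation}
with data $A$, $b$ and $\lambda>0$. Large instances are usually solved by methods whose main cost
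is multiplication by $A$ and $A^\T$. The simplest is the iterative shrinkage thresholding algorithm
(ISTA) \cite{DDD04}. Its accelerated version FISTA \cite{BT09,N83} improves the worst-case error
after $k$ steps from $O(1/k)$ to $O(1/k^2)$, and restarting gives a similar square-root gain under
quadratic growth \cite{NNG19}. These results accelerate an upper bound for ISTA. On a given problem
ISTA may be much faster than that bound, and then they promise no gain.

Tao, Boley and Zhang \cite{TBZ}, building on \cite{B13}, compared the two methods on one and the
same problem. They cut the iteration into \emph{regimes}, in each of which the sign pattern is
fixed and ISTA is a linear recurrence. They found that FISTA is much faster than ISTA in some
regimes and slower in others, and they proposed switching between the two. Their comparison raises
a question about all methods. \emph{If ISTA solves a LASSO problem to accuracy $\eps$ in $k$ steps,
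how many matrix-vector products are really needed?} For least squares, Chebyshev approximation
shows that $O(\sqrt{k\log(1/\eps)})$ products always suffice at high accuracy. One might hope for
the same on the LASSO, since the $l_1$ term is known explicitly and costs no products.

In this work we show that the answer is governed by the number $r$ of regimes that ISTA visits. For
$e^{-k/64}\le\eps\le k^{-200}$, the optimal number of products is, up to absolute constants,
\begin{equation}\label{eq:answer}
\min\Big\{k,\ \sqrt{k\,r\log(1/\eps)}\Big\}
=\min\big\{\kappa,\ \sqrt{\kappa r}\big\}\log(1/\eps),
\qquad \kappa=\frac{k}{\log(1/\eps)} .
\end{equation}
Here $\kappa$ is the average number of steps that ISTA takes to gain a factor $e$. With one regime
we recover the familiar passage from $\kappa$ to $\sqrt\kappa$. With $r$ regimes a factor $\sqrt r$
of this gain is lost, and with $\kappa$ regimes nothing is left of it. The lower bound applies to
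every method that accesses $A$ through products, including FISTA with any restart or switching
rule, Anderson acceleration, and active set methods based on conjugate gradients. The hard problems
have a unique, strictly complementary solution, as assumed in \cite{TBZ}.

The final regime is well understood. Local rates and locally optimal momentum are studied in
\cite{TBZ,LFP17,JM16}, and extrapolation based on the local linear recurrence in \cite{WT20,PL20}.
Fountoulakis and Mart\'inez-Rubio \cite{FM26} show that FISTA can do more work than ISTA on
$l_1$-regularized PageRank; that result concerns one method and a degree-weighted cost. Lower bounds
for all matrix-vector methods are known for linear systems \cite{N92,BHSW20,DEM26}, and a bound
proportional to the number of eigenvectors sought is known for PCA \cite{SER18}. A hard least
squares problem, however, cannot give more than the case $r=1$ of \eqref{eq:answer}. To our
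knowledge, no larger lower bound was known for the LASSO.

Our upper bound applies the classical approximation of powers by Chebyshev polynomials
\cite{NR76,SV14} in each regime. The main contribution is the lower bound, which has three parts.
First, solving $r$ linear systems with the same matrix costs $r$ times as much as solving one. We
prove this by bounding the degree of a determinant, after a reduction to Krylov methods in the
style of Chewi et al.\ \cite{CDLLN}. Second, ISTA can be made to solve $r$ such systems in $r$
regimes and to store all the answers. Third, a small extra term in the objective forces every
successful method to find the same answers. This term plays the part that a collision-resistant
hash plays in cryptography.

Unmarked norms are Euclidean norms or the induced matrix norms, logarithms are natural, and
$F^*=\min F$. We have not tried to optimize numerical constants.

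Section~\ref{sec:prelim} defines regimes and the cost model. Section~\ref{sec:upper} gives the
accelerated algorithm. Section~\ref{sec:random} proves two lower bounds for random matrices, and
Section~\ref{sec:hard} builds the hard LASSO problem. The main theorems are in
Section~\ref{sec:main}, and Section~\ref{sec:examples} discusses two examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{ISTA iteration}
We scale \eqref{LASSO} so that $\|A\|=1$ and $\|b\|\le1$, and call such a problem
\emph{normalized}. Let $\Shr(w)_i=\operatorname{sign}(w_i)\max\{|w_i|-\lambda,0\}$. ISTA starts
from $x^{[0]}=0$ and sets
\[
w^{[t]}=(I-A^\T A)x^{[t]}+A^\T b,\qquad x^{[t+1]}=\Shr(w^{[t]})=:\Psi(x^{[t]}).
\]
The map $\Psi$ is nonexpansive, so $\|x^{[t+1]}-x^{[t]}\|\le\|x^{[1]}\|\le1$. By
\cite[Lemma 2.3]{BT09},
\begin{equation}\label{eq:descent}
F(\Psi(y))\le F(x)+\tfrac12\|y-x\|^2\qquad\text{for all }x,y.
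\end{equation}

\subsection{Regimes}
Following \cite{TBZ}, the \emph{flag} of $w$ is $d=\flag(w)=\operatorname{sign}(\Shr(w))$. With
$D=\operatorname{diag}(d)$ we have $\Shr(w)=D^2w-\lambda d$, so ISTA is affine while the flag is
fixed.

Step $t$ is \emph{$\eps$-tied} if $\big||w_i^{[t]}|-\lambda\big|\le\eps$ for some $i$. We divide
the steps $0,\dots,k-1$ into \emph{$\eps$-regimes} as follows. Each maximal run of consecutive
untied steps with a common flag is one $\eps$-regime, and each tied step is one by itself. Absence
of ties is strict complementarity along the trajectory, with margin $\eps$. In that case the number
of $\eps$-regimes is one more than the number of flag changes.

\subsection{Cost model}
A \emph{method} is given $b$, $\lambda$ and the dimensions of $A$. It may use randomness and
arbitrary measurable computations, but it accesses $A$ only through adaptively chosen products $Av$
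or $A^\T v$. Its cost is the maximal number of products.

Let $\Pc(k,r,\eps)$ be the set of normalized problems, of any dimensions, for which
$F(x^{[k]})-F^*\le\eps$ and the first $k$ steps of ISTA form at most $r$ $\eps$-regimes. Let
$\Nc(k,r,\eps)$ be the least cost of a method that, on every problem in $\Pc(k,r,\eps)$, returns
with probability at least $1/2$ a point $x$ with $F(x)-F^*\le2\eps$.

\subsection{Polynomials and Gaussian matrices}
Let $C_j$ be the Chebyshev polynomial of the first kind of degree $j$. The zeros of $C_N$ are
$s_i=\cos\frac{(2i-1)\pi}{2N}$, $1\le i\le N$. If $N$ is even, then
$|s_i|\ge\sin\frac{\pi}{2N}\ge1/N$. We use four classical facts.

\begin{lemma}\label{lem:facts}
{\em (a)}. For $j\ge0$ and $0<\eta<1$ there is a polynomial $\pi_j$ of degree at most
$\min\{j,\lceil\sqrt{2j\log(2/\eta)}\rceil\}$ with $|\pi_j(s)-s^j|\le\eta$ on $[-1,1]$.

{\em (b)}. If $p$ has degree at most $j$ and $\sigma>0$, then
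$|p(\mathrm{i}\sigma)|\le e^{\sigma j}\max_{[-1,1]}|p|$.

{\em (c)}. If $p$ is a vector of polynomials of degree less than $N$, then
$\max_{[-1,1]}\|p\|^2\le2\sum_{i=1}^N\|p(s_i)\|^2$.

{\em (d)}. For an $M\times J$ standard Gaussian matrix and $u>0$, each of the events
$\sigma_{\max}>\sqrt M+\sqrt J+u$ and $\sigma_{\min}<\sqrt M-\sqrt J-u$ has probability at most
$e^{-u^2/2}$.
\end{lemma}

\begin{proof}
Part (a) is \cite[Theorem 3.3]{SV14}, where $\pi_j$ is a truncated Chebyshev expansion, and (d) is
\cite[Theorem II.13]{DS01}. Part (b) is Bernstein's lemma: apply the maximum principle to
$u^{-j}p((u+u^{-1})/2)$ on $|u|\ge1$, and take $u=\mathrm{i}(\sigma+\sqrt{1+\sigma^2})$, which has
modulus at most $e^\sigma$. For (c), the polynomials $1,\sqrt2C_1,\dots,\sqrt2C_{N-1}$ are
orthonormal for the uniform probability measure on the $s_i$, and their squares sum to at most $2N$
on $[-1,1]$. Expand $p$ in this basis and use the Cauchy--Schwarz inequality.
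\end{proof}

\section{Acceleration Regime by Regime}\label{sec:upper}
In a regime with flag matrix $D$, successive differences of the ISTA iterates are multiplied by
$R=D^2(I-A^\T A)D^2$, a symmetric matrix with eigenvalues in $[0,1]$. We replace the powers of $R$
by the polynomials $\pi_j$ of Lemma~\ref{lem:facts}(a), with $\eta=\eps/(3k^2)$. Starting from
$\tx^{[0]}=0$ and $\tw^{[0]}=A^\T b$, we repeat the following pass until $\tx^{[k]}$ and
$\tw^{[k]}$ are known.

\begin{center}
\begin{tabular}{@{}l@{}}\toprule
Algorithm 1: One pass of accelerated ISTA\\ \midrule
Given $\tx^{[t]}$ and $\tw^{[t]}=(I-A^\T A)\tx^{[t]}+A^\T b$.\\
\quad 1. Set $d=\flag(\tw^{[t]})$, and let $R$ be the matrix above for this flag.\\
\quad 2. Set $\tx^{[t+1]}=\Shr(\tw^{[t]})$, compute $\tw^{[t+1]}$, and set
$v=\Shr(\tw^{[t+1]})-\tx^{[t+1]}$.\\
\quad 3. For $j=1,2,\dots$, as long as $t+j<k$ and $\flag(\tw^{[t+j]})=d$, set\\
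\qquad\qquad $\tx^{[t+j+1]}=\tx^{[t+j]}+\pi_{j-1}(R)v$,\\
\qquad\qquad $\tw^{[t+j+1]}=\tw^{[t+j]}+(I-A^\T A)\pi_{j-1}(R)v$.\\
The last pair computed starts the next pass.\\ \bottomrule
\end{tabular}
\end{center}

The algorithm does not need to know the regimes in advance.

\begin{theorem}\label{thm:upper}
Let \eqref{LASSO} be normalized, let $0<\eps\le1$, and let $\ell_1,\dots,\ell_r$ be the lengths of
the $\eps$-regimes in the first $k$ steps of ISTA. Then $\|\tx^{[t]}-x^{[t]}\|\le\eps$ for all
$t\le k$, and $F(\Shr(\tw^{[k]}))\le F(x^{[k]})+\eps^2/2$. The number of products is at most
\[
1+2\sum_{j=1}^r\varphi(\ell_j),\qquad
\varphi(\ell)=\min\Big\{\ell,\ 3+\sqrt{2\ell\log(6k^2/\eps)}\Big\}.
\]
\end{theorem}

\begin{proof}
We show by induction that $\|\tx^{[t]}-x^{[t]}\|\le t\eps/k$. Since $\Psi$ is nonexpansive, it is
enough that each step differs from an application of $\Psi$ by at most $\eps/k$. Step 2 is exact.
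If step 3 is entered, then $v$ is supported on the support of $d$, and the induction hypothesis
gives $\|v\|\le1+2\eps\le3$. While the flag equals $d$,
\[
\Psi(\tx^{[t+j]})-\tx^{[t+j]}=v+(R-I)\sum_{i=0}^{j-2}\pi_i(R)v .
\]
With $R^i$ in place of $\pi_i(R)$, the right side would be $R^{j-1}v$. Hence it differs from
$\pi_{j-1}(R)v$ by at most $j\eta\|v\|\le\eps/k$, as required. The bound on $F$ follows from
\eqref{eq:descent}.

In step 3 we store $q_i=C_i(R)v$ and $(I-A^\T A)q_i$ for $i$ up to the degree currently needed. We
have $q_0=v$, $q_1=D^2(I-A^\T A)q_0$ and $q_{i+1}=2D^2(I-A^\T A)q_i-q_{i-1}$, so each $i$ costs one
multiplication by $A^\T A$. The updates in step 3 are linear combinations of stored vectors. A pass
of $\ell$ steps therefore costs at most $\varphi(\ell)$ multiplications by $A^\T A$.

Finally $\|\tw^{[t]}-w^{[t]}\|\le\eps$, so the computed flag is correct at every untied step. Thus
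each pass covers a union of $\eps$-regimes. The function $\varphi$ is concave with $\varphi(0)=0$,
hence subadditive, and the bound follows.
\end{proof}

\section{Matrices with Random Eigenvectors}\label{sec:random}
Let $N$ be even and $n\ge NM$. Let $\Lambda$ be the $n\times n$ diagonal matrix in which each of
$s_1,\dots,s_N$ occurs $M$ times and the remaining entries are zero. We write $\Zc(n,N,M)$ for the
law of $Z=U\Lambda U^\T$, where $U$ is a Haar distributed orthogonal matrix. In this section a
\emph{procedure} is deterministic and accesses $Z$ through $T$ adaptive products.

\subsection{Polynomial representation}
Part (a) of the next lemma is a form of the reduction to Krylov methods in \cite{CDLLN}. Part (b)
records that a product raises the degree in only one direction.

\begin{lemma}\label{lem:poly}
Let $g_1,\dots,g_r\in\R^n$ be fixed orthonormal vectors, where $r\ge0$. Suppose that a procedure
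returns $r'$ vectors, and that $J=r+T+r'$ satisfies $16J\le M$. On an enlarged probability space
there are independent standard Gaussian vectors $\xi_1,\dots,\xi_J\in\R^n$ and a random real vector
space $\Vc\subset\R[s]^J$ with the following properties, where $\Phi(p)=\sum_jp_j(\Lambda)\xi_j$.

{\em (a)}. $\Span\{U\xi_1,\dots,U\xi_r\}=\Span\{g_1,\dots,g_r\}$, and every returned vector equals
$U\Phi(p)$ for some $p\in\Vc$.

{\em (b)}. $\Vc$ contains the constant vectors. Every minor, of any order, of a matrix with columns
in $\Vc$ has degree at most $T$.

{\em (c)}. Let $\Phi_1(p)$ and $\Phi_0(p)$ be the components of $\Phi(p)$ in the range and the
kernel of $\Lambda$. Outside an event of probability at most $(2N+1)e^{-M/32}$, all $p\in\R[s]^J$
of degree less than $N$ and all coordinate vectors $e_j\in\R^J$ satisfy
\[
\max_{[-1,1]}\|p\|^2\le\frac8M\|\Phi_1(p)\|^2,\qquad
\|\Phi_0(p)\|^2\le4n\|p(0)\|^2,\qquad \|\Phi_1(e_j)\|^2\le\frac94MN .
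\]
\end{lemma}

\begin{proof}
(a). We process the vectors $g_i$, then each query followed by its answer, and then the returned
vectors. We keep a subspace $X$ containing all vectors processed so far, and we reveal the
restriction of $U^\T$ to $X$. Each operation below reveals the value of $U^\T$ or $U$ at a vector
determined by the past. By invariance of Haar measure, $U^\T$ therefore remains, conditionally on
the past, a Haar distributed isometry from $X^\perp$ onto $(U^\T X)^\perp$. Throughout,
$\dim X\le2J<n$.

To process a vector $q$ other than an answer, choose a unit vector $e\perp X$ with $q\in X+\R e$,
and reveal $U^\T e$. It is uniform on the unit sphere of $(U^\T X)^\perp$. Define the next Gaussian
vector by $\xi=\chi U^\T e+\xi'$, where $\chi$ is a fresh chi variable with $\dim X^\perp$ degrees
of freedom and $\xi'$ is a fresh standard Gaussian vector in $U^\T X$. Then $\xi$ is standard
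Gaussian and independent of the past. Add $e$ to $X$. To process the answer
$Zq=U(\Lambda U^\T q)$, reveal $U$ at the known vector $\Lambda U^\T q$, and add $Zq$ to $X$.

By induction, $U^\T X$ is spanned by the $\xi_j$ defined so far and the vectors $\Lambda U^\T q$
for the answered queries $q$. Let $\Vc_0=\R^J$. Inductively, the $t$-th query is $U\Phi(q_t)$ for
some $q_t\in\Vc_{t-1}$, and we put $\Vc_t=\Vc_{t-1}+\R\,sq_t$. Since $\Phi(sq_t)=\Lambda\Phi(q_t)$,
the space $\Vc=\Vc_T$ has property (a).

(b). We show that minors with columns in $\Vc_t$ have degree at most $t$. This is clear for $t=0$.
Write each column as $p+\alpha sq_t$ with $p\in\Vc_{t-1}$ and $\alpha\in\R$, and expand by
multilinearity. Terms containing $sq_t$ twice vanish. Every other term is a multiple of a minor with
columns in $\Vc_{t-1}$, or of $s$ times such a minor.

(c). Split the rows of $[\xi_1,\dots,\xi_J]$ into blocks $\Xi_1,\dots,\Xi_N,\Xi_0$ according to the
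eigenvalues $s_1,\dots,s_N,0$. Apply Lemma~\ref{lem:facts}(d) with $u=\sqrt M/4$. Outside an event
of the stated probability, the singular values of $\Xi_1,\dots,\Xi_N$ lie in
$[\frac12\sqrt M,\frac32\sqrt M]$, and $\|\Xi_0\|\le2\sqrt n$. Now use
$\|\Phi_1(p)\|^2=\sum_{i=1}^N\|\Xi_ip(s_i)\|^2$, $\|\Phi_0(p)\|=\|\Xi_0p(0)\|$ and
Lemma~\ref{lem:facts}(c).
\end{proof}

\subsection{Several right-hand sides}
The conjugate gradient method solves one system with matrix $Z^2+\sigma^2I$ to accuracy $\tau$ with
about $\sigma^{-1}\log(1/\tau)$ products. The next proposition says that products cannot be shared
among $r$ systems. We will need the exponentially small probability in it.

\begin{proposition}\label{prop:sum}
Let $Z\sim\Zc(NM,N,M)$ and let $g_1,\dots,g_r$ be fixed orthonormal vectors. Suppose that $T+2<N$,
$16(T+2r)\le M$, $\sigma>0$ and
\[
\sigma(T+2r)<r\log(1/\tau).
\]
Then a procedure has probability at most $(2N+1)e^{-M/32}$ of returning $y_1,\dots,y_r$ with
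$\|(Z^2+\sigma^2I)y_i-g_i\|\le\tau/\sqrt{18rN}$ for all $i$.
\end{proposition}

\begin{proof}
Suppose that the procedure succeeds and that the inequalities of Lemma~\ref{lem:poly}(c) hold. Here
$\Phi=\Phi_1$. Fix $i\le r$ and write $U\xi_i=\sum_l\alpha_lg_l$, so that
$\|\alpha\|^2=\|\xi_i\|^2\le\frac94MN$. Choose $p_i\in\Vc$ with $U\Phi(p_i)=\sum_l\alpha_ly_l$, and
put
\[
\rho_i(s)=e_i-(s^2+\sigma^2)p_i(s).
\]
Then $U\Phi(\rho_i)=\sum_l\alpha_l\big(g_l-(Z^2+\sigma^2I)y_l\big)$, which gives
$\|\Phi(\rho_i)\|^2\le r\|\alpha\|^2\tau^2/(18rN)\le M\tau^2/8$. Since $\deg\rho_i\le T+2<N$, we
get $\|\rho_i\|\le\tau$ on $[-1,1]$.

Let $\Delta(s)$ be the determinant of the first $r$ rows of $[\rho_1,\dots,\rho_r]$. Then
$\Delta(\mathrm{i}\sigma)=1$, and $|\Delta|\le\tau^r$ on $[-1,1]$ by Hadamard's inequality.
Multilinearity and Lemma~\ref{lem:poly}(b) give $\deg\Delta\le T+2r$. By
Lemma~\ref{lem:facts}(b), $1\le e^{\sigma(T+2r)}\tau^r$, contrary to the hypothesis.
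\end{proof}

\subsection{Null vectors are hard to find}
A matrix of small rank can behave, for every short procedure, as if it were nonsingular.

\begin{proposition}\label{prop:null}
Let $B\sim\Zc(n,N,M)$, with $1\le T<N$ and $16(T+1)\le M$. With probability at least
$1-(2N+1)e^{-M/32}$, the vector $v$ returned by a procedure satisfies
$\|v\|\le N\sqrt{n+1}\,\|Bv\|$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:poly} with $r=0$ and $r'=1$. Then $v=U\Phi(p)$ with $\deg p\le T$. Part (c)
gives $\|\Phi_0(p)\|^2\le(32n/M)\|\Phi_1(p)\|^2\le n\|\Phi_1(p)\|^2$. Since $|s_i|\ge1/N$, we also
have $\|\Phi_1(p)\|\le N\|Bv\|$.
\end{proof}

\section{A LASSO Problem with Prescribed Regimes}\label{sec:hard}
In this section we assume
\begin{equation}\label{eq:range}
k\ge2,\qquad 0<\eps\le k^{-200},\qquad 1\le r\le\frac{k}{64\log(1/\eps)} .
\end{equation}
This forces $k>10^5$ and $r\le k/12800$. We set
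\begin{gather*}
\delta=\eps^{1/40},\qquad K=\log\frac1\delta,\qquad
\ell=\Big\lfloor\frac{k}{40r}\Big\rfloor,\qquad \sigma^2=\frac{32K}{\ell},\qquad
\mu=\frac{K}{r\ell},\\
n=256k^4,\qquad n'=(3r-2)n .
\end{gather*}
Then $\ell\ge k/(80r)\ge32K$, and
\begin{equation}\label{eq:params}
\delta\le k^{-5},\qquad \frac1k\le\frac{\log(1/\eps)}{k}\le\mu\le\frac{\sigma^2}{32}\le\frac1{32},
\qquad n'+r+1\le k^5 .
\end{equation}
We often absorb constants and small powers of $k$ into one factor $\delta^{-1}$.

We first construct a linear recurrence that solves $r$ systems, provided that groups of its
variables are released at times $\ell,2\ell,\dots,(r-1)\ell$. We then construct a clock that
releases them, and combine the two into one LASSO problem.

\subsection{A recurrence that stores its results}
Let $Z$ be a symmetric $n\times n$ matrix with $\|Z\|\le1$, and let $g_1,\dots,g_r$ be the first
coordinate vectors of $\R^n$. The variable $a\in\R^{n'}$ consists of vectors $y$ and
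$u_i,p_i,v_i$ $(1\le i<r)$ in $\R^n$. Define
\[
E(a)=\frac18\Big[\|Zy\|^2+\Big\|\sigma y-\frac{g_r}{\sigma}\Big\|^2
+\sum_{i<r}\Big\|\delta y-p_i-\frac{g_i-g_{i+1}}{\delta}\Big\|^2
+\sum_{i<r}\|\delta y-u_i-v_i\|^2\Big].
\]
Stacking these residuals gives $E(a)=\frac12\|A_Ea-b_E\|^2$, where
$\|A_E\|\le\frac12(\sqrt2+\delta\sqrt{2r})\le\frac34$ and $\|b_E\|\le\sqrt k/\delta$.

For $1\le j\le r$, let $\Sc_j$ be the subspace on which $p_i=v_i=0$ for all $i\ge j$. Let $\Pi_t$ be
the orthogonal projector onto $\Sc_j$ for $j=\min\{r,\lfloor t/\ell\rfloor+1\}$. Consider
\begin{equation}\label{eq:data}
a^{[0]}=0,\qquad a^{[t+1]}=\Pi_t\big(a^{[t]}-\nabla E(a^{[t]})\big).
\end{equation}
Releasing $p_j$ changes the right-hand side seen by $y$ from $g_j$ to $g_{j+1}$. Releasing $v_j$
freezes the difference $u_j-v_j$, which then holds the $j$-th solution.

\begin{lemma}\label{lem:data}
The sequence \eqref{eq:data} converges to a minimizer $a^*$ of $E$, and the following hold.

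{\em (a)}. For $t\le k$, the vectors $a^{[t]}$, $a^*$ and $\nabla E(a^{[t]})$ have norm at most
$\delta^{-2}/4$.

{\em (b)}. For $t\le k$, $\|a^{[t]}-a^*\|^2\le\delta^{-5}e^{-\mu t}$.

{\em (c)}. If $\|a-a^*\|\le\delta^2$, then the vectors $\widehat y_j=(u_j-v_j)/\delta$ $(j<r)$ and
$\widehat y_r=y$ read from $a$ satisfy $\|(Z^2+\sigma^2I)\widehat y_j-g_j\|\le7\delta$.
\end{lemma}

\begin{proof}
For $a\in\Sc_j$, let $\varrho$ collect the residuals with $i<j$ in the first sum of $E$ and all
residuals in the second sum. For any $y$, they can be made zero by adjusting $p_i$ $(i<j)$ and the
$u_i$. The other terms depend only on $y$. So the minimizers of $E$ on $\Sc_j$ are given by
$\varrho=0$ and $y=y_j$, where
\begin{equation}\label{eq:yj}
\big(Z^2+\sigma^2I+(r-j)\delta^2I\big)y_j=g_r+\sum_{i=j}^{r-1}(g_i-g_{i+1})=g_j .
\end{equation}
Let $\operatorname{dist}_j(a)$ be the distance to this set, and let $e=y-y_j$. Replacing $y$ by
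$y_j$ and then making the adjustment shows that
$\operatorname{dist}_j(a)^2\le(1+4r\delta^2)\|e\|^2+2\|\varrho\|^2$. Hence
\begin{equation}\label{eq:growth}
E(a)-\min_{\Sc_j}E\ \ge\ \frac{\sigma^2}{8}\big(\|e\|^2+\|\varrho\|^2\big)
\ \ge\ \frac{\sigma^2}{16}\operatorname{dist}_j(a)^2 .
\end{equation}
The nonzero eigenvalues of the Hessian of $E$ on $\Sc_j$ thus lie in $[\sigma^2/8,1]$. The
subspaces increase with $j$, so each step of \eqref{eq:data} is a gradient step within the current
$\Sc_j$. It does not increase $E$, and it multiplies $\operatorname{dist}_j$ by at most
$e^{-\sigma^2/8}$. Since $\Sc_r$ is the whole space, the sequence converges to the minimizer $a^*$
nearest to $a^{[(r-1)\ell]}$, and $\|a^{[t]}-a^*\|=\operatorname{dist}_r(a^{[t]})$ from that time
on.

(a). From $E(a^{[t]})\le\frac12\|b_E\|^2$ we get $\|\nabla E(a^{[t]})\|\le\sqrt k/\delta$, hence
$\|a^{[t]}\|\le k^{3/2}/\delta$. By \eqref{eq:growth}, the current $\operatorname{dist}_j$ is at most
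$\sqrt8\|b_E\|/\sigma\le3k/\delta$. These bounds imply (a).

(b). For $t\le(r-1)\ell$ the left side is at most $\delta^{-4}$, while $e^{-\mu t}\ge\delta$.
Afterwards the left side shrinks by a factor $e^{-\sigma^2/4}\le e^{-\mu}$ or better at each step.

(c). Let $j<r$. At time $j\ell$ we have
$\operatorname{dist}_j\le\delta^{-2}e^{-\sigma^2\ell/8}=\delta^2$. So at that time $v_j=0$ and
$\|u_j-\delta y_j\|\le\delta^2$. Afterwards $u_j-v_j$ is constant, because
$\nabla_{u_j}E=\nabla_{v_j}E$. Also, the $y$-component of $a^*$ is $y_r$. Therefore
$\|a-a^*\|\le\delta^2$ implies $\|\widehat y_j-y_j\|\le3\delta$ for all $j\le r$. By \eqref{eq:yj},
the residual is at most $6\delta+r\delta^2/\sigma^2\le7\delta$.
\end{proof}

\subsection{A clock}
Let $G$ be the symmetric matrix indexed by $0,\dots,r-1$ with $G_{00}=\mu$, with $G_{ii}=\frac12$
and $G_{0i}=G_{i0}=-\delta$ for $i\ge1$, and with zeros elsewhere. Since $\delta\sqrt r\le\mu/2$,
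its eigenvalues lie in $[\mu/2,1]$. For $c\in\R^r$ consider
\begin{equation}\label{eq:clock}
z^{[0]}=0,\qquad \omega^{[t]}=(I-G)z^{[t]}+c,\qquad z^{[t+1]}=\max\{\omega^{[t]},0\}.
\end{equation}

\begin{lemma}\label{lem:clock}
There is a vector $c$ with $\|c\|\le2\delta^{-7}$ such that the following hold.

{\em (a)}. $\omega_i^{[t]}\ge\delta^{-4}/2$ for $t\ge i\ell$, and
$-\delta^{-7}\le\omega_i^{[t]}\le-\delta^{-4}/2$ for $t<i\ell$.

{\em (b)}. The entries of $z^*=G^{-1}c$ are at least $\delta^{-4}/2$, and
$\|z^{[t]}-z^*\|^2\le\delta^{-16}e^{-\mu t}$.
\end{lemma}

\begin{proof}
Take $c_0=\delta^{-7}$ and $c_i=-\delta\theta_i$ for $i\ge1$, with thresholds
$\theta_i\in(0,\infty]$. The entries of $I-G$ are nonnegative. So, for any thresholds, $z^{[t]}$ is
nondecreasing in $t$, $\omega_0^{[t]}\ge\delta^{-7}$, and
\begin{equation}\label{eq:tick}
z_0^{[t+1]}-z_0^{[t]}\ge(1-\mu)^t\delta^{-7}\ge e^{-2\mu t}\delta^{-7}\ge\delta^{-5}
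\qquad(t\le r\ell).
\end{equation}
The iteration is a contraction with factor $1-\mu/2$, and $\|z^{[1]}\|=\delta^{-7}$. Its iterates
and its limit therefore have norm at most $2\delta^{-7}/\mu\le2k\delta^{-7}$.

Start with all thresholds infinite. For $i=1,\dots,r-1$ in turn, set
$\theta_i=\frac12(z_0^{[i\ell-1]}+z_0^{[i\ell]})$. Because
\[
\omega_i^{[t]}=\tfrac12z_i^{[t]}+\delta\big(z_0^{[t]}-\theta_i\big),
\]
this choice leaves $z^{[0]},\dots,z^{[i\ell]}$ unchanged, with $z_i=0$ up to time $i\ell$. The same
formula, \eqref{eq:tick} and $\theta_i\le2k\delta^{-7}$ give (a) and the bound on $c$. By (a), the
limit has entries at least $\delta^{-4}/2$, so it solves $Gz=c$. The contraction property now
gives (b).
\end{proof}

\subsection{Assembling the problem}
The unknown $x$ consists of $r$ blocks and one extra coordinate $x_\diamond$. Block $0$ has
$\nu_0=rn+1$ coordinates, and block $i\ge1$ has $\nu_i=2n+1$. Fix matrices $O_i$ whose columns are
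orthonormal bases of the complement of the all-ones vector $\mathbf 1\in\R^{\nu_i}$. We write
block $i$ as
\[
\frac{z_i}{\sqrt{\nu_i}}\mathbf 1+O_ia_i,\qquad
a_0=(y,u_1,\dots,u_{r-1}),\quad a_i=(p_i,v_i)\ \ (i\ge1).
\]
Thus $x\mapsto(z,a,x_\diamond)$ is an orthogonal change of variables. The clock will run in the
block means, and the much smaller recurrence \eqref{eq:data} in the deviations from the means.

Let $B$ be a symmetric $n'\times n'$ matrix with $\|B\|\le1$, and let $\zeta\in\R^{n'}$. Put
$h=Ba^*+\delta^7\zeta$ and $\sqrt\nu=(\sqrt{\nu_i})_i$. Our problem is \eqref{LASSO} with
\begin{equation}\label{eq:instance}
\lambda=\delta^{-7},\qquad
Ax=\begin{pmatrix}G^{1/2}z\\ A_Ea\\ \delta^7Ba\\ \delta^{14}a\\ x_\diamond\end{pmatrix},\qquad
b=\begin{pmatrix}G^{-1/2}(c+\lambda\sqrt\nu)\\ b_E\\ \delta^7h\\ 0\\ 0\end{pmatrix}.
\end{equation}
The third block row checks $a$ against $a^*$. The fourth gives $A$ full column rank, and the last
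makes $\|A\|=1$. We rescale $b$ and $\lambda$ later.

\begin{proposition}\label{prop:instance}
Suppose that $\|\zeta\|\le\delta^{-1}$. Then $\|b\|\le\delta^{-10}$, and the following hold for
\eqref{eq:instance}.

{\em (a)}. For $t<k$, the flag of $w^{[t]}$ is $+1$ on the blocks $i\le t/\ell$ and $0$ elsewhere,
and all entries of $w^{[t]}$ are at distance more than $1$ from $\pm\lambda$.

{\em (b)}. The solution is unique and strictly complementary. It is positive on all blocks and has
$x_\diamond=0$.

{\em (c)}. $F(x^{[t]})-F^*\le\delta^{-20}\eps^{t/k}$ for $0\le t\le k$.

{\em (d)}. If $F(x)-F^*\le2\delta^{20}$, then $\|B(a-a^*)\|\le3\delta^3$.
\end{proposition}

\begin{proof}
The first block of $b$ has norm at most $\sqrt{2k}\,(2+k^{5/2})\delta^{-7}\le\delta^{-8}$, and the
others are smaller than $\delta^{-2}$. The third and fourth block rows contribute
\[
P(a)=\tfrac12\delta^{14}\|B(a-a^*)-\delta^7\zeta\|^2+\tfrac12\delta^{28}\|a\|^2
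\]
to $F$. By Lemma~\ref{lem:data}(a), $P(a^*)\le\frac12\delta^{24}$, and
$\|\nabla P(a^{[t]})\|\le\delta^{12}$ for $t\le k$.

(a). We show by induction that the ISTA iterate is $x^{[t]}=(z^{[t]},\widehat a^{[t]},0)$, with
$z^{[t]}$ from \eqref{eq:clock} and $\|\widehat a^{[t]}-a^{[t]}\|\le t\delta^{12}$. Suppose that
this holds at step $t<k$. Then $w^{[t]}_\diamond=0$, and block $i$ of $w^{[t]}$ is
\[
\Big(\lambda+\frac{\omega_i^{[t]}}{\sqrt{\nu_i}}\Big)\mathbf 1+O_i\bar a_i,\qquad
\bar a=\widehat a^{[t]}-\nabla(E+P)(\widehat a^{[t]}).
\]
The map $I-\nabla(E+P)$ is nonexpansive, so $\bar a$ is within $(t+1)\delta^{12}$ of
$a^{[t]}-\nabla E(a^{[t]})$. In particular $\|\bar a\|\le\delta^{-2}$. On the other hand
$|\omega_i^{[t]}|/\sqrt{\nu_i}\ge\delta^{-3}$, by Lemma~\ref{lem:clock}(a).

If $t\ge i\ell$, all entries of the block exceed $\lambda+1$. Shrinkage subtracts
$\lambda\mathbf 1$, and the new variables are $\omega_i^{[t]}$ and $\bar a_i$. If $t<i\ell$, all
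entries lie in $[-\delta^{-2},\lambda-1)$, and the block is set to zero. So the next iterate is
$(z^{[t+1]},\Pi_t\bar a,0)$. This completes the induction and proves (a).

(b). Replace $\|x\|_1$ by the sum of the coordinates in the blocks, which is $\sqrt\nu^{\,\T}z$.
This gives, for a constant $F_0$,
\begin{equation}\label{eq:split}
F(x)\ge F_0+\tfrac12(z-z^*)^\T G(z-z^*)+\big(E(a)-E(a^*)\big)+P(a)+\tfrac12x_\diamond^2 ,
\end{equation}
with equality if $x\ge0$ and $x_\diamond=0$. The right side has a unique minimizer
$(z^*,a^\circ,0)$. Since $a^*$ minimizes $E$, we have $P(a^\circ)\le P(a^*)$, and so
$\|a^\circ\|\le\delta^{-2}$. As $z_i^*/\sqrt{\nu_i}\ge\delta^{-3}$, this point is positive on all
blocks. It is therefore the unique minimizer of $F$. Its only zero coordinate is $x_\diamond$,
where $w_\diamond=0\ne\pm\lambda$. This proves (b), and also
\begin{equation}\label{eq:Fstar}
F_0\le F^*\le F_0+\tfrac12\delta^{24}.
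\end{equation}

(c). Equality holds in \eqref{eq:split} at the ISTA iterates. We have
$E(a)-E(a^*)\le\frac12\|a-a^*\|^2$ and
$P(\widehat a^{[t]})\le\frac12\|\widehat a^{[t]}-a^*\|^2+\delta^{24}$. Moreover
$\|\widehat a^{[t]}-a^{[t]}\|\le\delta^{11}$. Lemmas~\ref{lem:data}(b) and \ref{lem:clock}(b) give
\[
F(x^{[t]})-F^*\le\tfrac12\delta^{-16}e^{-\mu t}+2\delta^{-5}e^{-\mu t}+2\delta^{22}+\delta^{24}.
\]
Since $e^{-\mu t}\le\eps^{t/k}$ and $\delta^{40}\le\eps^{t/k}$, (c) follows.

(d). By \eqref{eq:split} and \eqref{eq:Fstar}, $P(a)\le3\delta^{20}$. Hence
$\|B(a-a^*)\|\le\sqrt6\,\delta^3+\delta^6\le3\delta^3$.
\end{proof}

\section{The Limit of Acceleration}\label{sec:main}
We now choose $Z$, $B$ and $\zeta$ at random. A method that solves \eqref{eq:instance} must find
$a^*$, because it cannot find a null vector of $B$. The vector $h$ depends on $a^*$, but $B$ has
such small rank that $h$ is of little help.

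\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}. For every method of cost $T<\frac1{1280}\sqrt{kr\log(1/\eps)}$, there is a
normalized LASSO problem with at most $k^5$ unknowns such that the following hold.

{\em (a)}. The solution is unique and strictly complementary.

{\em (b)}. ISTA satisfies $F(x^{[t]})-F^*\le\eps^{t/k}$ for $0\le t\le k$. Its first $k$ steps
contain no $\eps$-tie and form exactly $r$ regimes.

{\em (c)}. With probability more than $1/2$, the method returns $x$ with $F(x)-F^*>2\eps$. This
remains true if it is told the first $k$ flags of ISTA and the signs of the solution.
\end{theorem}

\begin{proof}
Draw independently
\[
Z\sim\Zc(n,4k,64k^3),\qquad B\sim\Zc(n',4k,64k),
\]
and a standard Gaussian vector $\zeta$. Form \eqref{eq:instance} and multiply $b$ and $\lambda$ by
$\delta^{10}$. This multiplies the iterates by $\delta^{10}$ and the objective by $\delta^{20}$. If
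$\|\zeta\|\le\delta^{-1}$, then Proposition~\ref{prop:instance} shows that the problem is
normalized and satisfies (a) and (b). By Markov's inequality this event has probability at least
$1-n'\delta^2\ge0.99$. On it the flags and signs are always the same, so being told them does not
help.

Suppose that the method succeeds with probability at least $1/2$ on all these problems. On other
inputs we run it with the same bound on the number of products. We can fix its internal randomness
so that, with probability at least $0.49$, we have $\|\zeta\|\le\delta^{-1}$ and the method
succeeds. We return to the units of \eqref{eq:instance}, where success means
$F(x)-F^*\le2\delta^{20}$. A product with $A$ or $A^\T$ can be formed from one product with $Z$ and
one with $B$. The only random part of $b$ is $h$. We reach a contradiction in three steps.

\emph{Step 1: the method finds $a^*$.} Condition on $Z$ and $\zeta$, which fixes $a^*$. Consider
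the procedure that computes $h$ with one product with $B$, runs the method, and returns $a-a^*$. It
uses $T+1\le k+1$ products with $B$. By Proposition~\ref{prop:null}, except with probability
$(8k+1)e^{-2k}\le0.01$,
\[
\|a-a^*\|\le4k^{7/2}\|B(a-a^*)\| .
\]
With Proposition~\ref{prop:instance}(d), this gives $\|a-a^*\|\le12k^{7/2}\delta^3\le\delta^2$
with probability at least $0.48$. Let $\mathcal E$ be the event that the vectors $\widehat y_j$
read from the output satisfy $\|(Z^2+\sigma^2I)\widehat y_j-g_j\|\le7\delta$ for all $j$. By
Lemma~\ref{lem:data}(c), $\mathcal E$ has probability at least $0.48$. Fix a value of $B$ for which
this holds conditionally. The event $\mathcal E$ now depends only on $(Z,h)$.

\emph{Step 2: removing the information in $h$.} Given $Z$, the vector $h$ is Gaussian with mean
$Ba^*$ and covariance $\delta^{14}I$. Compare it with a centered Gaussian vector $h'$, independent
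of $Z$, with covariance $\delta^{-4}I$ on the range of $B$ and $\delta^{14}I$ on its kernel. The
range has dimension $m=256k^2$. At a point whose component in the range is $q$, the ratio of the
two densities is
\[
\delta^{-9m}\exp\Big(-\frac{\|q-Ba^*\|^2}{2\delta^{14}}+\frac{\delta^4\|q\|^2}{2}\Big)
\le\delta^{-9m}\exp\big(\delta^4\|a^*\|^2\big)\le e^{9mK+1}\le e^{k^3}.
\]
We used $\frac12\|q\|^2\le\|q-Ba^*\|^2+\|a^*\|^2$ and $K\le k/2560$. So if the method is run with
$h'$ in place of $h$, the event $\mathcal E$ still has probability at least $0.48\,e^{-k^3}$.

\emph{Step 3: counting products with $Z$.} For each fixed $h'$, the method is a procedure that uses
$T$ products with $Z$. Take $\tau=\sqrt\delta$ and $N=4k$, so that $7\delta\le\tau/\sqrt{18rN}$.
Since $\ell\ge k/(80r)$,
\[
\frac{rK}{4\sigma}=\frac r4\sqrt{\frac{\ell K}{32}}\ge\frac1{1280}\sqrt{kr\log(1/\eps)}>T .
\]
Also $2r\sigma\le rK/4$, because $K\ge8$. Hence $\sigma(T+2r)<rK/2=r\log(1/\tau)$. By
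Proposition~\ref{prop:sum}, $\mathcal E$ has probability at most $(8k+1)e^{-2k^3}$. This
contradicts Step 2.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{thm:main}
Let $k\ge2$, $1\le r\le k$ and $e^{-k/64}\le\eps\le k^{-200}$. Then
\[
\frac1{15000}\min\Big\{k,\sqrt{kr\log(1/\eps)}\Big\}\ \le\ \Nc(k,r,\eps)\ \le\
5\min\Big\{k,\sqrt{kr\log(1/\eps)}\Big\}.
\]
The upper bound is attained by the deterministic Algorithm 1.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper} and the Cauchy--Schwarz inequality, Algorithm 1 reaches accuracy $2\eps$
on $\Pc(k,r,\eps)$ with at most $1+2\min\{k,\,3r+\sqrt{2kr\log(6k^2/\eps)}\}$ products. The upper
bound follows from $r\le\sqrt{kr}$, $6k^2\le1/\eps$ and $\log(1/\eps)\ge49$.

For the lower bound, let $r_0=\lfloor k/(64\log(1/\eps))\rfloor\ge1$, and apply
Theorem~\ref{thm:lower} with $\min\{r,r_0\}$ regimes. If $r\le r_0$, the claim is immediate.
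Otherwise we use $r_0\ge k/(128\log(1/\eps))$ to get the bound $k/(1280\sqrt{128})\ge k/15000$.
\end{proof}

\section{Examples}\label{sec:examples}
Fix $\kappa\ge64$. Take any $k\ge2$ with $k\ge200\kappa\log k$, and let $\eps=e^{-k/\kappa}$.

\medskip
\noindent{\bf Example 1.} Suppose that ISTA reaches accuracy $\eps$ in $k$ steps with a bounded
number of $\eps$-regimes. Then Algorithm 1 uses $O(\sqrt\kappa\log(1/\eps))$ products, and this is
optimal. The bound does not depend on which of the types described in \cite{TBZ} occur. It covers
the constant-step regimes, where FISTA is faster than ISTA, and also the late linear regimes, where
FISTA is slower.

\medskip
\noindent{\bf Example 2.} Take $r=\lfloor\kappa/64\rfloor$ in Theorem~\ref{thm:lower}. On the
resulting problems ISTA satisfies $F(x^{[t]})-F^*\le e^{-t/\kappa}$ from the start until it reaches
accuracy $\eps$. Every method needs at least $\kappa\log(1/\eps)/15000$ products on one of them,
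however large $\kappa$ is. This includes the hybrid of FISTA and ISTA proposed in \cite{TBZ}, even
if the arrival at the final regime is detected for free.

There is no conflict with acceleration under quadratic growth \cite{NNG19}. For $r\ge2$ the kernels
of $A_E$ and $B$ intersect nontrivially, so the smallest eigenvalue of $A^\T A$ is only
$\delta^{28}$. ISTA is fast because its earlier regimes have already put the slowly moving variables
$u_j-v_j$ where they need to be. A method that goes directly to the optimal support still has to do
that work.

\section{Conclusion}
The regimes of \cite{TBZ} were introduced to describe how ISTA behaves. We have shown that they
also determine how much it can be accelerated. A square-root speedup is available within each
regime, and in the worst case no method can extend it across regimes. The optimal number of
products is $\Theta(\min\{k,\sqrt{kr\log(1/\eps)}\})$.

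The result has three limitations. The lower bound needs polynomially small $\eps$, and we have not
determined the complexity at moderate accuracy. The upper bound counts near-ties as separate
regimes, and we do not know whether this is necessary. Finally, the model counts products only. It
ignores the vector operations in Algorithm 1, and it does not reflect the cheaper access to single
columns used by coordinate descent.

\end{document}
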